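\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amsfonts}

\newcommand{\rset}{\mathbb{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{A simple convergence proof for parallel coordinate descent
with separable constraints: reduction to the gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a simple proof of the sublinear and linear
convergence rates obtained by Necoara and Clipici for their parallel
coordinate descent method. At each iteration we split the objective
into two terms. On the first, the method takes an ordinary
unconstrained gradient step. The second is affine, nonnegative on the
feasible set, and is multiplied by exactly $1-1/M$, where $M$ is the
number of blocks. Both rates follow by adding the contributions of
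the two terms, with the original assumptions and constants. In the
strongly convex case the argument needs no Lyapunov function and
gives more: the objective gap contracts at every iteration, by a
factor that we show to be the best possible.
\end{abstract}

\begin{keyword}
Parallel coordinate descent, gradient method, separable constraints,
exact convergence rate, distributed model predictive control.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Distributed model predictive control (MPC) with input constraints
leads to convex problems in which the subsystems share one cost but
have separate feasible sets. Since only a limited number of
iterations fits in a sampling period, one wants methods with cheap
feasible iterates and a known rate of convergence. In \cite{Ste:10}
the subsystems minimize the cost over their own inputs and the results
are averaged. In \cite{NecCli:13} Necoara and Clipici replace each
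local minimization by one projected gradient step. Their main result
is that this parallel coordinate descent method (PCDM) converges
sublinearly for smooth convex costs and linearly for strongly convex
ones, with explicit constants.

The proof in \cite{NecCli:13} adapts Nesterov's analysis of random
coordinate descent \cite{Nes:12}. One expands the squared distance
from the new iterate to a solution, inserts the optimality conditions
of the block updates, and matches the remaining terms with a bound on
the new cost. The resulting recursion is summed, using a separate
descent property, to get the sublinear rate. For the linear rate it is
combined with a tuned average of two strong convexity inequalities. In
\cite{LuXia:15,TapTak:18} the same scheme is developed for randomized
methods with composite objectives, and these are the closest proofs
that we know. In \cite{RicTak:14,JiaPar:25} only function values are
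tracked, but the estimates involve the radius of a level set and a
slower linear rate, so they do not give the result of \cite{NecCli:13}.

The main contribution of this paper is a proof in which the
constraints are removed before any estimate is made. Everything that
is specific to PCDM is contained in Lemma~\ref{lem_split}, whose proof
requires no estimate. What remains is a statement about one
unconstrained gradient step, Lemma~\ref{lem_grad}, which we also prove
in full. Each theorem then takes a few lines. The proof explains the
constant $M+k$ in the sublinear rate, and it yields the exact linear
rate of PCDM, which we have not found in the literature.

Several ingredients are due to others. Reading a projected step as a
gradient step with an added normal vector is standard, and in
\cite{BokAlt:25} it is used to carry performance estimation
certificates over to composite problems. Our addition is to absorb
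this vector into the objective and to note that the averaging step of
PCDM contracts the affine remainder. The two inequalities of
Lemma~\ref{lem_grad} are known, see \cite[Lemma 2.3]{BecTeb:09} and
\cite{TayHen:18}. Like the proof in \cite{CorKet:26}, our proof of the
second one passes through the minimum value of the quadratic model,
gaining one factor on each side of it. Potentials with linearly
growing weights are used in \cite{BanGup:19,TayBac:19}.

In Section~\ref{sec_pcdm} we recall the method and prove its
convergence rates. In Section~\ref{sec_mpc} we show that the linear
rate is exact and derive an iteration bound for MPC.

\section{Parallel coordinate descent for smooth convex problems with
separable constraints}
\label{sec_pcdm}

The Euclidean inner product and norm are written
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A vector $u\in\rset^n$
has blocks $u^i\in\rset^{n_i}$, $i=1,\dots,M$. The matrix $E^i$ embeds
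the $i$th block in $\rset^n$, and $\nabla_i f=(E^i)^T\nabla f$. We
study the problem
\begin{equation}\label{prob}
f^*=\min_{u\in U} f(u),\qquad U=U^1\times\dots\times U^M,
\end{equation}
where $f:\rset^n\to\rset$ is convex and differentiable and the sets
$U^i$ are closed and convex. We assume that \eqref{prob} has a
solution and let $u_*$ be any one of them.

\subsection{The parallel block-coordinate descent method}

As in \cite{NecCli:13}, there are constants $L_i>0$ such that
\begin{equation}\label{lip}
\|\nabla_i f(u+E^ip^i)-\nabla_i f(u)\|\le L_i\|p^i\|
\qquad \forall u\in\rset^n,\ p^i\in\rset^{n_i},
\end{equation}
and distances are measured in the norm
$\|u\|_1^2=\sum_{i}L_i\|u^i\|^2$. Let $\sigma_1\ge0$ be a strong
convexity parameter of $f$ in this norm, with $\sigma_1=0$ if $f$ is
merely convex. The linearization error
$D_f(w,u)=f(w)-f(u)-\langle\nabla f(u),w-u\rangle$ then satisfies
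\begin{equation}\label{bounds}
\frac{\sigma_1}{2}\|w-u\|_1^2\le D_f(w,u)\le\frac M2\|w-u\|_1^2
\qquad\forall u,w\in\rset^n .
\end{equation}
The lower bound is the definition of $\sigma_1$. The upper bound is
standard \cite{Nes:12}. Indeed, integrating \eqref{lip} gives
$D_f(u+E^ip^i,u)\le\frac{L_i}{2}\|p^i\|^2$, which also shows that
$\sigma_1\le1$. Now apply the convexity of $D_f(\cdot,u)$ to
$u+p=\frac1M\sum_i(u+ME^ip^i)$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\begin{center}\textbf{Algorithm PCDM} \cite{NecCli:13}\end{center}
Start from $u_0\in U$. For $k\ge0$, each block $i=1,\dots,M$ computes
\begin{align*}
v_k^i&=\arg\min_{w^i\in U^i}\
\langle\nabla_i f(u_k),w^i-u_k^i\rangle+\frac{L_i}{2}\|w^i-u_k^i\|^2,\\
u_{k+1}^i&=\Big(1-\frac1M\Big)u_k^i+\frac1M v_k^i .
\end{align*}}}
\end{center}
All iterates lie in $U$, by convexity. We set $r_k=\|u_k-u_*\|_1$.

\subsection{Reduction to an unconstrained gradient step}

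Fix $k$ and write $u,v,u_+$ for $u_k,v_k,u_{k+1}$. We split the
objective as $f=h+s$, where $s$ is the affine function
\[
s(w)=\sum_{i=1}^M\langle\nabla_i f(u)+L_i(v^i-u^i),\,w^i-v^i\rangle .
\]
Both $h$ and $s$ depend on $k$.

\begin{lemma}\label{lem_split}
We have $s\ge0$ on $U$ and $s(u_+)=(1-\frac1M)\,s(u)$. The function
$h$ satisfies \eqref{bounds}, and $u_+$ is an unconstrained gradient
step for $h$:
\begin{equation}\label{step}
u_+^i=u^i-\frac{1}{ML_i}\nabla_i h(u),\qquad i=1,\dots,M.
\end{equation}
\end{lemma}

\begin{proof}
The inequality $s\ge0$ on $U$ is the optimality condition for $v$.
Since $s$ is affine, $s(v)=0$ and $u_+=(1-\frac1M)u+\frac1Mv$, we get
the value of $s(u_+)$. Finally, $D_h=D_f$ and
$\nabla_i h(u)=L_i(u^i-v^i)$. \qed
\end{proof}

The next lemma makes no reference to constraints. Let
$\rho=1-\sigma_1/M\in[0,1]$.

\begin{lemma}\label{lem_grad}
Let $h$ be any function satisfying \eqref{bounds} and let $u_+$ be
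given by \eqref{step}.\\
(i) For all $z\in\rset^n$,
$h(u_+)\le h(z)+\frac M2\big(\|u-z\|_1^2-\|u_+-z\|_1^2\big)$.\\
(ii) If $\sigma_1>0$ and $h^*=\min_{\rset^n}h$, then
$h(u_+)-h^*\le\rho^2\,(h(u)-h^*)$.
\end{lemma}

\begin{proof}
By \eqref{step}, the quadratic model
$h(u)+\langle\nabla h(u),w-u\rangle+\frac M2\|w-u\|_1^2$ is minimized
at $w=u_+$. If $c$ is its minimum value, then \eqref{bounds} reads
\begin{equation}\label{model}
h(w)\le c+\frac M2\|w-u_+\|_1^2\le h(w)+\frac{M\rho}{2}\|w-u\|_1^2
\qquad\forall w\in\rset^n .
\end{equation}
For (i), take $w=u_+$ in the left inequality and $w=z$ in the right
one.

For (ii), translate so that $h^*=h(0)=0$. Strong convexity along the
segment $[0,w]$, with $\sigma_1=M(1-\rho)$, gives
\[
h(\rho w)\le\rho h(w)-\frac{\sigma_1}{2}\rho(1-\rho)\|w\|_1^2
=\rho\Big(h(w)-\frac M2\|w-\rho w\|_1^2\Big).
\]
For $w=u$, this and the right inequality of \eqref{model} at $\rho u$
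give $c\le\rho h(u)$. For $w=u_+/\rho$, this and the left inequality
at $w$ give $h(u_+)\le\rho c$. Hence $h(u_+)\le\rho^2h(u)$. If
$\rho=0$, use $h(u_+)\le c\le0$ instead. \qed
\end{proof}

\subsection{Convergence rates}

We begin with the sublinear rate, which is Theorem 1 of
\cite{NecCli:13}.

\begin{theorem}\label{th_sub}
If $f$ is convex and satisfies \eqref{lip}, then for all $k\ge0$
\[
f(u_k)-f^*\le\frac{M}{M+k}\Big(\frac12r_0^2+f(u_0)-f^*\Big).
\]
\end{theorem}

\begin{proof}
Let $A=M+k$. Lemma~\ref{lem_grad}(i) with $z=u$ gives
$h(u_+)\le h(u)$. Add $A$ times this inequality to the one for
$z=u_*$, and use $h(u_*)\le f^*$:
\[
(A+1)\,h(u_+)\le A\,h(u)+f^*+\frac M2\,(r_k^2-r_{k+1}^2).
\]
Since $A+1\ge M$, Lemma~\ref{lem_split} gives
$(A+1)\,s(u_+)\le A\,s(u)$. So the displayed inequality also holds
with $f=h+s$ in place of $h$. It then says that
$(M+k)(f(u_k)-f^*)+\frac M2r_k^2$ is nonincreasing in $k$, and the
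bound follows. \qed
\end{proof}

In the strongly convex case we prove a sharper statement, whose last
inequality is Theorem 2 of \cite{NecCli:13}.

\begin{theorem}\label{th_lin}
Suppose in addition that $\sigma_1>0$, and let
$q=\max\{(1-\frac{\sigma_1}{M})^2,\,1-\frac1M\}$. Then for all $k\ge0$
\begin{equation}\label{contr}
f(u_{k+1})-f^*\le q\,(f(u_k)-f^*).
\end{equation}
In particular,
\[
f(u_k)-f^*\le\Big(1-\frac{2\sigma_1}{M(1+\sigma_1)}\Big)^k
\Big(\frac12r_0^2+f(u_0)-f^*\Big).
\]
\end{theorem}

\begin{proof}
In the sum $f(u)-h^*=(h(u)-h^*)+s(u)$ both terms are nonnegative. By
the two lemmas, passing from $u$ to $u_+$ multiplies each of them by
at most $q$. Thus $f(u_+)\le qf(u)+(1-q)h^*$, and \eqref{contr}
follows from $h^*\le h(u_*)\le f^*$. For the last claim, iterate
\eqref{contr} and note that, as $\sigma_1\le1$,
\[
M(1-q)=\min\Big\{\sigma_1\Big(2-\frac{\sigma_1}{M}\Big),1\Big\}
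\ge\sigma_1(2-\sigma_1)\ge\frac{2\sigma_1}{1+\sigma_1}. \qquad\qed
\]
\end{proof}

\begin{remark}
Theorem~\ref{th_sub} uses the same basic facts as the proofs in
\cite{NecCli:13,Nes:12,LuXia:15,TapTak:18}, namely smoothness,
convexity and the optimality of $v$. The difference is that the
optimality condition no longer enters the estimate of the distance,
and there are no terms in $\|v-u\|_1^2$ to be matched. The weight
starts at $M$ so that the affine term contracts fast enough.
Theorem~\ref{th_lin} is proved by a different route, with no recursion
for $r_k$, no potential and no averaging parameter to tune.
\end{remark}

\section{Exactness of the linear rate and application to suboptimal MPC}
\label{sec_mpc}

\subsection{A worst-case example}

Let $M\ge1$ and $\sigma_1\in(0,1]$ be arbitrary. Take
$u^i=(a^i,b^i)\in U^i=\rset\times[0,\infty)$ and
\[
f(u)=\sum_{i=1}^M\Big(\frac{\sigma_1}{2}(a^i)^2+\frac12(b^i)^2+b^i\Big).
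\]
Here $L_i=1$, the strong convexity parameter is $\sigma_1$, and
$f^*=0$. The block update is $v^i=((1-\sigma_1)a^i,0)$, so each
iteration multiplies $a^i$ by $\rho$ and $b^i$ by $1-\frac1M$.
Starting from $a^i=b^i=1$ we obtain
\[
f(u_k)-f^*\ge\frac{M\sigma_1}{2}\rho^{2k}+M\Big(1-\frac1M\Big)^k
\ge\frac{M\sigma_1}{2}\,q^k .
\]
Therefore no factor smaller than $q$ is valid in
Theorem~\ref{th_lin}, even at the price of a larger constant.

\subsection{Number of iterations per MPC step}

For the linear MPC problems with quadratic costs considered in
\cite{NecCli:13}, eliminating the states leaves
$f(u)=\frac12u^TQu+g(x)^Tu$, where $x$ is the current state and
$Q\succ0$ does not depend on $x$. One can take
$L_i=\lambda_{\max}(Q^{ii})$ and
$\sigma_1=\lambda_{\min}(\Lambda^{-1/2}Q\Lambda^{-1/2})$, where
$\Lambda=\mathrm{diag}(L_1I_{n_1},\dots,L_MI_{n_M})$. Since
$q\le\exp(-\sigma_1(2-\sigma_1)/M)$, the suboptimality of any feasible
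warm start is reduced by a factor $\epsilon\in(0,1)$ after
\[
\Big\lceil\frac{M}{\sigma_1(2-\sigma_1)}\,\ln\frac1\epsilon\Big\rceil
\]
iterations. This number involves neither $x$ nor $r_0$, so it can be
fixed offline.

\section{Conclusions}

We have shown that an iteration of PCDM consists of an unconstrained
gradient step on a minorant of the objective, together with the
contraction of an affine remainder by the factor $1-1/M$. Both
convergence theorems of \cite{NecCli:13} follow from this at full
strength. For strongly convex objectives, the exact worst-case rate of
PCDM is the slower of the rates of these two parts.

\end{document}
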